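# On the Number of Hypotheses Needed for Weak Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A hypothesis weakly approximates a concept if its error is below one half by an inverse polynomial. We show that for every concept class of VC dimension $d$ and every distribution, some list of $2^{d+o(d)}$ hypotheses weakly approximates all of the concepts. The exponent is optimal, and earlier methods stop at $2d$. The bound follows from our main theorem: any $K$ Boolean functions with small pairwise correlations shatter a random sample of $(1-o(1))\lg K$ instances. In particular, every Hadamard matrix has asymptotically the largest VC dimension that its size allows. So do the translates of the squares in a finite field, as McDonald, Sahay, and Wyman conjectured. We also show that weak learning can require more than $1.1d$ examples under the uniform distribution, and we disprove a conjecture of Helmbold and Warmuth on weak Occam algorithms.

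## 1 Introduction

This paper determines, to first order, how many bits are needed to name a weak hypothesis. The parity functions on $d$ variables serve to introduce the question. The instances are random bitstrings, and the hidden target is one of the $2^d$ parities. A weak learner [KV89] must find a hypothesis whose *edge*, the amount by which its error is below $\frac12$, is at least an inverse polynomial in $d$. Distinct parities are uncorrelated, so one hypothesis has such an edge on only polynomially many of them. The learner therefore needs $2^{d-O(\log d)}$ hypotheses at its disposal. The Vapnik-Chervonenkis (VC) dimension of this class is $d$. Can another class of the same dimension need many more?

Haussler's packing theorem [Hau95] bounds the number of hypotheses by roughly $(4e)^d$. Helmbold and Warmuth [HW92] weakly learn every class from $2d-\Omega(\sqrt{d\log d})$ examples. When the distribution is known, the instances can be drawn in advance, and their hypothesis is then named by about $2d$ labels. In the other direction, Goldman, Kearns, and Schapire [GKS90] show that $d-O(\log d)$ examples can be necessary. Helmbold and Warmuth asked for this gap to be narrowed and singled out $d$ as the natural dividing line. We show that $d$ is the right answer when one counts bits, and the wrong answer when one counts examples.

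The question about bits reduces to a question about shattering. If $K$ concepts are pairwise nearly uncorrelated, how large must their VC dimension be? It cannot exceed $\lg K$, and two standard arguments give about $\frac12\lg K$.

- A random sample of slightly fewer than $\lg K$ instances receives almost all labelings, by the leftover hash lemma [ILL89]. Sauer's Lemma [Sau72] then finds a shattered half of it.
- By Chebyshev's inequality, a fixed labeling of $m$ random instances is missed by $K$ uncorrelated concepts with probability at most $2^m/K$. A union bound over the labelings succeeds when $K>4^m$.

The estimate $2^m/K$ has the right order for parities, so a better tail bound for one labeling cannot remove the factor of two. To our knowledge, this factor had not been reduced even for exactly uncorrelated concepts.

Our main result removes it. With high probability, $(1-o(1))\lg K$ random instances receive *every* labeling, each with about the same frequency. The proof separates two ways in which a labeling can be missed. In the first, the product of the labels of some instances is noticeably biased over the class. This is what happens for parities. It is a defect of the instances alone, so we pay for it only once. We show that any other failure forces a long sequence of unlikely events, each involving a new instance. Such sequences are rare enough for the union bound.

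The closest earlier results concern linear hashing. When the concepts form a set of parities, Alon et al. [ADM+99] proved that a random sample of nearly $\lg K$ instances is shattered. Dhar and Dvir [DD22] proved that the frequencies are nearly equal. Their lower order terms are smaller than ours, but their proofs depend on linearity. For the translates of the squares in a field of order $q$, McDonald, Sahay, and Wyman [MSW25] obtained VC dimension at least $(\frac12-o(1))\lg q$ from Weil's bound and conjectured $(1-o(1))\lg q$. Their conjecture is a special case of our theorem.

One can also ask how *many* hypotheses a weak learner can afford. Extending Occam's razor [BEHW87], Helmbold and Warmuth showed that a consistent algorithm using $m$ examples and $2^m(1-1/\mathrm{poly}(m))$ hypotheses is a weak learner. They gave a non-learner with $2^{m+1}-2$ hypotheses and conjectured that there is one with fewer than $2^m$. We show that their example is asymptotically the smallest, so no compression is needed.

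Section 2 fixes notation, and Section 3 relates lists of weak hypotheses to uncorrelated concepts. Section 4 proves the shattering theorem, and Section 5 derives its consequences. Section 6 gives the lower bound on the number of examples. Section 7 treats Occam algorithms, and Section 8 lists the questions we leave open.

## 2 Notation

We write $\lg$ for the binary logarithm and $[m]$ for $\{1,\ldots,m\}$. *Concepts* and *hypotheses* are functions from a domain $X$ to $\{-1,+1\}$. We identify each with the set on which it is $+1$. Instances are drawn independently from a distribution $\mathcal D$ on $X$, and all functions are assumed measurable. The *correlation* of $f$ and $g$ is

$$\rho(f,g)=\mathbf E_{x\in\mathcal D}[f(x)g(x)].$$

The error of hypothesis $h$ on target $f$ is $\mathrm{Err}_{\mathcal D}(f,h)=(1-\rho(f,h))/2$.

A *labeling* of $\mathbf x=(x_1,\ldots,x_m)$ is a vector $\mathbf y\in\{-1,+1\}^m$. Concept $f$ *produces* $\mathbf y$ if $f(x_i)=y_i$ for all $i$. A class $\mathcal F$ *shatters* $\mathbf x$ if its concepts produce all $2^m$ labelings. Its *VC dimension* is the greatest length of a shattered sequence.

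We will use the following form of Chernoff's bound.

**Fact 2.1:** *A sum of independent $[0,1]$-valued random variables whose mean is at most $u/6$ reaches $u$ with probability at most $2^{-u}$.*

## 3 Weak Covers

Covers are the standard tool for learning under a known distribution [BI91]. We need them only for errors just below one half.

**Definition 3.1 (Weak Cover):** *A hypothesis class $\mathcal H$ covers $\mathcal F$ with edge $\gamma$ under $\mathcal D$ if for each $f\in\mathcal F$ some $h\in\mathcal H$ has $\mathrm{Err}_{\mathcal D}(f,h)\le\frac12-\gamma$.*

Such a cover gives a weak learning algorithm whose output has $\lceil\lg|\mathcal H|\rceil$ bits. The algorithm draws $O(\gamma^{-2}\log|\mathcal H|)$ examples and names the member of $\mathcal H$ that fits them best. We do not consider running time.

**Definition 3.2 (Uncorrelated Class):** *A class is $\gamma$-uncorrelated under $\mathcal D$ if $|\rho(f,g)|\le\gamma$ for all distinct $f$ and $g$ in it.*

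**Lemma 3.3:** *Let $0<\gamma<1$. If every $\gamma$-uncorrelated subclass of $\mathcal F$ has at most $K$ members, then $\mathcal F$ has a cover with edge $\gamma/2$ and size at most $2K$.*

**Proof:** Take a maximal $\gamma$-uncorrelated subclass. Each $f\in\mathcal F$ has $|\rho(f,g)|>\gamma$ for some member $g$, possibly $f$ itself. The members and their negations form the cover. □

**Lemma 3.4:** *Under the uniform distribution, every cover of the parities on $d$ variables with edge $\gamma$ has at least $4\gamma^22^d$ members.*

**Proof:** By Parseval's identity, the squared correlations of a hypothesis with the parities sum to one. Hence it has edge $\gamma$ on at most $1/(4\gamma^2)$ of them. □

## 4 Uncorrelated Concepts Shatter Random Samples

Throughout this section, $m$ and $\ell$ are integers with $20\le\ell\le m\le2^\ell$, and

$$L=2^\ell,\qquad k=\left\lceil\frac{32m\lg\ell}{\ell^2}\right\rceil,\qquad R=\left\lceil\frac{6m}{\ell}\right\rceil,\qquad \tau=L^{-5k/2}.$$

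The class $\mathcal F$ is finite and $L^{-4}$-uncorrelated, and its size $K$ satisfies

$$K\ge2^mL^{4k}.\tag{4.1}$$

We work with vectors $w\in\mathbf R^{\mathcal F}$, which give each concept a signed weight. Let $\sigma(w)=\sum_fw(f)$. For an instance $x$, let $xw$ be the vector with entries $f(x)w(f)$.

Given $\mathbf x\in X^m$, a labeling $\mathbf y$, a *level* $0\le j\le m$, and a set $S\subseteq\{j+1,\ldots,m\}$, define

$$w_{j,S}(f)=\frac1K\prod_{i\le j}\bigl(1+y_if(x_i)\bigr)\prod_{i\in S}y_if(x_i).$$

Put $Z_j=\sigma(w_{j,\emptyset})$. This is $2^j$ times the fraction of concepts consistent with the first $j$ labels. Our goal is to show that $Z_m$ is near one for every $\mathbf y$. Expanding the $j$th factor gives

$$w_{j,S}=w_{j-1,S}+w_{j-1,S\cup\{j\}},\qquad w_{j-1,S\cup\{j\}}=y_j\,x_jw_{j-1,S}.\tag{4.2}$$

At level zero, the labeling affects only the overall sign of $w_{0,S}$.

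We next define a measure of size that a random instance tends to shrink.

**Definition 4.1 (Size, Calm Vector):** *For $r\ge0$ let*

$$\|w\|_r^2=\mathbf E_{\mathbf z\in\mathcal D^r}\Bigl[\Bigl(\sum_fw(f)f(z_1)\cdots f(z_r)\Bigr)^2\Bigr]=\sum_{f,g}w(f)w(g)\rho(f,g)^r,$$

*so that $\|w\|_0=|\sigma(w)|$. The size $\|w\|$ is given by*

$$\|w\|^2=\sum_{r=0}^{k-1}L^r\|w\|_r^2.$$

*The vector $w$ is calm if $L^k\|w\|_k^2\le\|w\|^2$.*

The size is the Hilbert space norm of a linear image of $w$, so it obeys the triangle inequality. Also $\|w\|\ge|\sigma(w)|$.

**Lemma 4.2:** *If $w$ is a fixed calm vector, then $\mathbf{Pr}_{x\in\mathcal D}\bigl[\|xw\|>\|w\|/\ell\bigr]\le L^{-1/2}$.*

**Proof:** By definition, $\mathbf E_x\|xw\|_r^2=\|w\|_{r+1}^2$. Therefore

$$\mathbf E_x\|xw\|^2=\frac1L\sum_{r=1}^kL^r\|w\|_r^2\le\frac2L\|w\|^2.$$

If $\|w\|=0$, then $\|xw\|=0$ almost surely. Otherwise Markov's inequality bounds the probability by $2\ell^2/L$. This is at most $L^{-1/2}$ because $\ell\ge20$. □

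**Lemma 4.3:** *If $Z_j\le\frac32$ and $\|w_{j,S}\|^2\ge\tau$, then $w_{j,S}$ is calm.*

**Proof:** Write $w=w_{j,S}$. The absolute values of its entries sum to $Z_j$, and by (4.1) each is at most $2^j/K\le L^{-4k}$. Separating the terms with $f=g$ from the others gives

$$\|w\|_k^2\le\sum_fw(f)^2+L^{-4k}\Bigl(\sum_f|w(f)|\Bigr)^2\le L^{-4k}(Z_j+Z_j^2)\le4L^{-4k}.$$

Thus $L^k\|w\|_k^2\le4L^{-3k}\le\tau\le\|w\|^2$. □

The first way in which a sample can fail does not involve its labels.

**Definition 4.4 (Regular Sequence):** *The sequence $\mathbf x$ is regular if, with $U$ ranging over subsets of $[m]$,*

1. *$\sum_{0<|U|<k}|\sigma(w_{0,U})|\le\frac14$, and*
2. *$\|w_{0,U}\|^2<\tau$ whenever $|U|\ge k$.*

Neither condition depends on $\mathbf y$.

**Lemma 4.5:** *A sequence drawn from $\mathcal D^m$ is regular with probability at least $1-6L^{-1/2}$.*

**Proof:** The instances are independent, so for every $U$ and $r$,

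$$\mathbf E_{\mathbf x}\|w_{0,U}\|_r^2=\frac1{K^2}\sum_{f,g}\rho(f,g)^{|U|+r}\le\frac1K+L^{-4(|U|+r)}.\tag{4.3}$$

There are at most $m^s\le L^s$ sets $U$ of size $s$.

If $0<|U|<k$, then (4.1) and (4.3) with $r=0$ give $\mathbf E|\sigma(w_{0,U})|\le2L^{-2|U|}$. The sum in the first condition therefore has mean at most $2\sum_{s\ge1}L^{-s}\le4/L$. By Markov's inequality, that condition fails with probability at most $16/L\le L^{-1/2}$.

Multiplying (4.3) by $L^r$ and summing over $r<k$ gives $\mathbf E\|w_{0,U}\|^2\le L^k/K+2L^{-4|U|}$. Hence

$$\mathbf E\sum_{|U|\ge k}\|w_{0,U}\|^2\le\frac{2^mL^k}{K}+2\sum_{s\ge k}L^{-3s}\le5L^{-3k}.$$

The second condition fails with probability at most $5L^{-3k}/\tau=5L^{-k/2}\le5L^{-1/2}$. □

The second way in which a sample can fail is that the unlikely event of Lemma 4.2 occurs many times.

**Definition 4.6 (Witness):** *A witness for $\mathbf x$ consists of a labeling $\mathbf y$ and disjoint sets $I,S\subseteq[m]$ with $|I|=R$, such that for each $i\in I$ the vector*

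$$v_i=w_{i-1,\;S\cap\{i+1,\ldots,m\}}$$

*is calm and satisfies $\|x_iv_i\|>\|v_i\|/\ell$.*

**Lemma 4.7:** *A sequence drawn from $\mathcal D^m$ has a witness with probability at most $(3/4)^m$.*

**Proof:** Fix $\mathbf y$, $I$, and $S$. Draw the instances with indices outside $I$ first, and then those with indices in $I$ in increasing order.

The vector $v_i$ depends only on $x_1,\ldots,x_{i-1}$ and on instances indexed by $S$. Since $S$ and $I$ are disjoint, $v_i$ is determined before $x_i$ is drawn. So is the outcome of the requirement at each smaller index of $I$. By Lemma 4.2, the requirement at $i$ holds with conditional probability at most $L^{-1/2}$.

All $R$ requirements thus hold with probability at most $L^{-R/2}\le8^{-m}$. There are $2^m$ labelings and at most $3^m$ pairs of disjoint sets, and the lemma follows. □

We now show that there is no third way to fail. The argument is in the spirit of the Hoffmann-Jørgensen inequality [HJ74], in which a large sum is traced either to one large term or to several separate unlikely events.

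**Lemma 4.8:** *If $\mathbf x$ is regular and $|Z_m-1|>\frac12$ for some labeling $\mathbf y$, then $\mathbf x$ has a witness.*

**Proof:** Fix such a $\mathbf y$, and let $n$ be the least index with $|Z_n-1|>\frac12$. Then $Z_j\le\frac32$ for all $j<n$.

We first find a vector of large size. Expanding all of the factors gives $Z_n=\sum_{U\subseteq[n]}\sigma(w_{0,U})$. Group the sets $U$ with $|U|\ge k$ according to the set $S$ of their $k$ largest elements. The remaining elements form an arbitrary subset of $[\min S-1]$, so

$$Z_n-1=\sum_{\substack{U\subseteq[n]\\0<|U|<k}}\sigma(w_{0,U})+\sum_{\substack{S\subseteq[n]\\|S|=k}}\sigma(w_{\min S-1,\,S}).$$

By regularity, the first sum has absolute value at most $\frac14$. The second has at most $L^k$ terms. Hence there are a level $j<n$ and a set $S$ of size $k$ with

$$\|w_{j,S}\|\ge\tfrac14L^{-k}.\tag{4.4}$$

Starting from this vector, we descend one level at a time. Suppose that the current vector is $w_{i,S}$ with $i\ge1$. Put

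$$a=\|w_{i-1,S}\|,\qquad b=\|w_{i-1,S\cup\{i\}}\|=\|x_iw_{i-1,S}\|.$$

By (4.2), the current size is at most $a+b$. We apply the first of the following rules that fits.

1. If $b\le a/\ell$, move to $w_{i-1,S}$.
2. If $a\le b/\ell$, move to $w_{i-1,S\cup\{i\}}$.
3. Otherwise call $i$ a *fork* and move to $w_{i-1,S}$.

We stop on reaching level zero or after the move at the $R$th fork.

Each of the first two moves divides the size by at most $1+1/\ell$. At a fork we have $b<\ell a$, so the size is divided by at most $1+\ell=\ell(1+1/\ell)$. By (4.4), every vector $w$ that we visit satisfies

$$\lg\|w\|^2\ge-2k\ell-4-2m\lg(1+1/\ell)-2R\lg\ell.$$

Since $\ell\le m$, we have $4\le4m/\ell$ and $R\le7m/\ell$. Also $2\lg(1+1/\ell)\le3/\ell$. The last three terms therefore subtract at most

$$\frac m\ell(7+14\lg\ell)\le\frac{16m\lg\ell}{\ell}\le\frac{k\ell}2.$$

It follows that every visited vector has $\|w\|^2\ge\tau$.

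All visited levels are below $n$, so by Lemma 4.3 every visited vector is calm. The set $S$ always has at least $k$ elements, so by regularity no visited vector is at level zero. The descent must therefore stop because it has met $R$ forks.

Let $I$ be the set of forks and let $S^*$ be the final value of $S$. These sets are disjoint, since the initial elements of $S$ lie above the starting level and later ones are added only by the second rule. Elements added after fork $i$ are smaller than $i$. Hence the vector reached at that fork is $w_{i-1,\,S^*\cap\{i+1,\ldots,m\}}$. It is calm, and $b>a/\ell$ because the first rule did not apply. Thus $\mathbf y$, $I$, and $S^*$ form a witness. □

The three preceding lemmas give our main result.

**Theorem 4.9:** *Let $m$ and $\ell$ be integers with $20\le\ell\le m\le2^\ell$. Let $\mathcal F$ be a finite class that is $2^{-4\ell}$-uncorrelated under $\mathcal D$, with*

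$$\lg|\mathcal F|\ge m+4\ell+\frac{128\,m\lg\ell}{\ell}.$$

*Then with probability at least $1-6\cdot2^{-\ell/2}-(3/4)^m>0.99$ over $\mathbf x\in\mathcal D^m$, every labeling of $\mathbf x$ is produced by between $\frac12|\mathcal F|2^{-m}$ and $\frac32|\mathcal F|2^{-m}$ concepts. In particular, the VC dimension of $\mathcal F$ is at least $m$.*

**Proof:** We have $4k\ell\le4\ell+128m(\lg\ell)/\ell$, so (4.1) holds. By Lemmas 4.5 and 4.7, with the stated probability $\mathbf x$ is regular and has no witness. Lemma 4.8 then gives $|Z_m-1|\le\frac12$ for every labeling. □

## 5 Optimal Weak Covers and Other Consequences

A small value of $\ell$ handles inverse polynomial correlations, which are the ones relevant to weak learning.

**Theorem 5.1:** *Let $\mathcal F$ have VC dimension at most $d$, where $d$ is sufficiently large. Let $\mathcal D$ be any distribution and put $\gamma=(2d+2)^{-4}$. Then every $\gamma$-uncorrelated subclass of $\mathcal F$ has size at most*

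$$2^{\,d+O(d\log\log d/\log d)},$$

*and $\mathcal F$ has a cover with edge $\gamma/2$ whose size obeys a bound of the same form.*

**Proof:** Take $m=d+1$ and $\ell=\lceil\lg m\rceil$, so that $\gamma\le2^{-4\ell}$. No subclass of $\mathcal F$ shatters $m$ instances. By Theorem 4.9, the logarithm of the size of a $\gamma$-uncorrelated subclass is less than $m+4\ell+128m(\lg\ell)/\ell$. Lemma 3.3 supplies the cover. □

Together with Lemma 3.4, this shows that the worst case number of bits needed to name a weak hypothesis is $(1+o(1))d$.

When the correlations are smaller, a larger $\ell$ improves the lower order term.

**Theorem 5.2:** *Fix $c>0$. Every $K^{-c}$-uncorrelated class of $K$ concepts has VC dimension*

$$\lg K-O\bigl(\sqrt{\log K\,\log\log K}\bigr).$$

**Proof:** The dimension is at most $\lg K$. For the lower bound, put

$$n=\lfloor\lg K\rfloor,\qquad \ell=\lceil\sqrt{n\lg n}\,\rceil,\qquad m=n-\lceil4\ell+128n(\lg\ell)/\ell\rceil.$$

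Then $n-m=O(\sqrt{n\log n})$. For large $K$ we have $20\le\ell\le m\le2^\ell$ and $K^{-c}\le2^{-4\ell}$, so Theorem 4.9 applies. □

The *statistical query dimension* of a class is the largest $K$ for which it has a $(1/K)$-uncorrelated subclass of size $K$. The original definition [BFJ+94] uses $1/K^3$, which can only make the dimension smaller. For the parities on $d$ variables it is $2^d$.

**Corollary 5.3:**

1. *Under every distribution, a class of VC dimension $d$ has statistical query dimension at most $2^{d+O(\sqrt{d\log d})}$.*
2. *The rows of every Hadamard matrix of order $K$ have VC dimension $(1-o(1))\lg K$.*
3. *The translates of the set of squares in a field of odd order $q$ have VC dimension $(1-o(1))\lg q$.*

**Proof:** The first two parts are immediate from Theorem 5.2. For the third, let $\chi$ be the quadratic character, with $\chi(0)=0$. The translate by $a$ agrees with $\chi(x-a)$ except at $x=a$. For $a\ne b$ we have the standard identity $\sum_x\chi(x-a)\chi(x-b)=-1$. The $q$ translates are therefore $(3/q)$-uncorrelated under the uniform distribution, whether or not zero is counted as a square. Now apply Theorem 5.2 with $c=\frac12$. □

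The third part is the conjecture of [MSW25].

## 6 Sample Complexity under the Uniform Distribution

Suppose that $\mathcal F$ is itself $\gamma$-uncorrelated, with $\gamma$ as in Theorem 5.1. After $m$ examples, the expected number of consistent concepts other than the target is at most $|\mathcal F|\,2^{-m}(1+\gamma)^m$. By that theorem, $d+o(d)$ examples identify the target with high probability.

One might expect $d+o(d)$ examples to suffice for weakly learning any class under a known distribution. They do not. The class below is a two-layer random code [Cov72], and the second half of the proof is a soft covering argument in the manner of Wyner [Wyn75].

**Theorem 6.1:** *For every sufficiently large $m$ there is a class $\mathcal F$ on $\{0,1\}^m$, of VC dimension less than $0.9m+8$, with the following property. For every algorithm that receives $m-2$ uniformly distributed examples, there is a target $f\in\mathcal F$ on which its hypothesis $h$ satisfies $\mathbf E[\rho(f,h)^2]\le2^{-\Omega(m)}$.*

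**Proof:** Put $A=\lceil2^{0.46m}\rceil$ and $B=\lceil2^{0.55m}\rceil$. For $a\in[A]$, let the set $G_a$ contain each instance with probability $\frac13$. For $a\in[A]$ and $b\in[B]$, let $H_{ab}$ contain each instance with probability $\frac14$. All of these choices are independent. The concepts are $f_{ab}=G_a\cup H_{ab}$, and each contains a given instance with probability $\frac12$.

We first bound the VC dimension. Let $t$ be the least multiple of $8$ with $t\ge0.9m$, and fix a set $T$ of $t$ instances. Call the subsets of $T$ of size $t/8$ *light*. There are $M=\binom t{t/8}\ge2^{3t/8}$ of them. Let $Y_a$ be the fraction of light sets that equal $f_{ab}\cap T$ for some $b$. If $T$ is shattered, then $\sum_aY_a\ge1$. Put $\epsilon=2^{-0.001m}$.

Condition on $G_a$, and let $s=|G_a\cap T|$. At most $8^{-s}M$ light sets contain $G_a\cap T$. For a given $b$, each of these equals $f_{ab}\cap T$ with probability $(1/4)^{t/8-s}(3/4)^{7t/8}$. The expected number of indices $b$ giving a light set is therefore at most

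$$BM\,(1/4)^{t/8}(3/4)^{7t/8}\le BM\,2^{-0.613t}\le\epsilon M/6.$$

By Fact 2.1, $\mathbf{Pr}[Y_a\ge\epsilon]\le2^{-\epsilon M}\le2^{-1/\epsilon}$.

A given light set can occur only if $G_a$ avoids the other $7t/8$ points of $T$. Hence

$$\mathbf E\sum_aY_a\le A\,(2/3)^{7t/8}\le A\,2^{-0.4606m}\le\tfrac16.$$

Apply Fact 2.1 with $u=1/\epsilon$ to the independent variables $\min(Y_a/\epsilon,1)$. Together with the preceding bound, it shows that $T$ is shattered with probability at most $(A+1)2^{-1/\epsilon}$. There are at most $2^{m^2}$ choices of $T$, so with probability $1-o(1)$ the VC dimension is less than $t$.

We next show that the labels of $m$ random instances are almost uniform. Fix a sequence $\mathbf x$ of $m$ distinct instances. Let $Q_{\mathbf x}(\mathbf y)$ be the fraction of pairs $(a,b)$ for which $f_{ab}$ produces $\mathbf y$. Let $W_a(\mathbf y)$ be the probability, given $G_a$, that $f_{a1}$ produces $\mathbf y$. Then $\mathbf E\,W_a(\mathbf y)=2^{-m}$.

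Let $Q'(\mathbf y)$ be the part of $Q_{\mathbf x}(\mathbf y)$ contributed by those $a$ with $W_a(\mathbf y)\le2^{-0.5405m}$. If $\mathbf y$ is the labeling produced by $f_{a1}$, then $-\lg W_a(\mathbf y)$ is a sum of $m$ independent terms. Each term is $0$, $2$, or $\lg\frac43$, with probabilities $\frac13$, $\frac16$, and $\frac12$. Its mean exceeds $0.5408$, so Hoeffding's inequality gives

$$\mathbf E\sum_{\mathbf y}\bigl(Q_{\mathbf x}(\mathbf y)-Q'(\mathbf y)\bigr)=\sum_{\mathbf y}\bigl(2^{-m}-\mathbf E\,Q'(\mathbf y)\bigr)\le2^{-\Omega(m)}.$$

All of these summands are nonnegative. The contributions of different $a$ to $Q'(\mathbf y)$ are independent, and bounding their second moments gives

$$\mathrm{Var}\,Q'(\mathbf y)\le\frac{2^{-m}}A\Bigl(\frac1B+2^{-0.5405m}\Bigr)\le2\cdot2^{-2.0005m}.$$

By the triangle inequality, $\mathbf E\sum_{\mathbf y}|Q_{\mathbf x}(\mathbf y)-2^{-m}|\le2^{-\Omega(m)}$.

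A uniformly drawn $\mathbf x$ repeats an instance with probability at most $m^22^{-m}$. By Markov's inequality, we can therefore fix a class of VC dimension less than $t$ for which

$$\Delta=\mathbf E_{\mathbf x}\sum_{\mathbf y}|Q_{\mathbf x}(\mathbf y)-2^{-m}|\le2^{-\Omega(m)}.$$

Finally, choose the target $f=f_{ab}$ with $(a,b)$ uniform. Draw $m$ examples and give the first $m-2$ to the algorithm. Then

$$\mathbf E[\rho(f,h)^2]=\mathbf E\bigl[h(x_{m-1})h(x_m)\,y_{m-1}y_m\bigr].$$

The right side would be zero if the labels were uniform and independent of $\mathbf x$, so it is at most $\Delta$. Some target does no better than this average. □

By Markov's inequality, the algorithm attains an inverse polynomial edge with only exponentially small probability. Thus weak learning of a class of VC dimension $d$ can require $\frac{10}9d-O(1)$ examples, even when the distribution is known to be uniform.

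## 7 Occam Algorithms That Do Not Compress

The usual proof of Occam's razor requires the expected number of bad consistent hypotheses to be less than one. We show that any constant less than two is enough. The reason is that the last few examples can eliminate more hypotheses than the union bound suggests. The greedy step below is the one behind Schönheim's bound for covering designs [Sch64].

**Lemma 7.1:** *For each $r\ge1$ there is a $\delta_r>0$ with the following property. Given at most $2^{r+1}-3$ sets, each of probability at most $\frac12+\delta_r$, the probability that none of them contains all of $r$ random instances is at least $\delta_r$.*

**Proof:** Add empty sets until there are exactly $2^{r+1}-3$. The probability in question is a continuous function of the joint distribution of their indicators, and these distributions form a compact simplex. It therefore suffices to show that the probability is positive whenever all of the sets have probability at most $\frac12$.

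Call a membership pattern of positive probability an *atom*. We choose $r$ atoms in turn, and let $N_j$ count the sets containing the first $j$ of them. By averaging, we can make $N_1\le2^r-2$.

Suppose that $j\ge1$ and $N_j\ge1$. A random atom lies in at most $N_j/2$ of the remaining sets on average, while the first chosen atom lies in all of them. Some atom therefore lies in strictly fewer than $N_j/2$, and choosing it gives $N_j\ge2N_{j+1}+1$.

If $N_r\ge1$, these inequalities give $N_1\ge2^r-1$, a contradiction. So no set contains all $r$ chosen atoms, and these atoms are drawn with positive probability. □

**Theorem 7.2:** *For each $\eta\in(0,1]$ there is a $\delta>0$ such that the following holds whenever $2^m\ge4/\eta$ and $|\mathcal H|\le(2-\eta)2^m$. For every target and every distribution, with probability at least $\delta$ over $m$ examples, all consistent hypotheses in $\mathcal H$ have error at most $\frac12-\delta/m$.*

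**Proof:** Let $r=\lceil\lg(4/\eta)\rceil\le m$. Choose $\delta\le2^{-r-1}\delta_r$ small enough that $(2^{r+1}-4)e^{2\delta}\le2^{r+1}-3$. Call a hypothesis *bad* if its error exceeds $\frac12-\delta/m$.

The expected number of bad hypotheses consistent with the first $m-r$ examples is at most

$$(2-\eta)2^r(1+2\delta/m)^m\le2^{r+1}-3.$$

This number is an integer. By Markov's inequality, it is at most $2^{r+1}-3$ with probability at least $2^{-r-1}$. In that case, apply Lemma 7.1 to the sets on which the surviving bad hypotheses agree with the target. The last $r$ examples eliminate all of them with probability at least $\delta_r$. □

Taking $\eta=1$ shows that every consistent algorithm with $m\ge2$ examples and at most $2^m$ hypotheses is a weak learner. If $m=1$ and there are fewer than two hypotheses, consistency forces the only hypothesis to equal the target. This disproves the conjecture in Section 12 of [HW92]. The non-learner with $2^{m+1}-2$ hypotheses in Section 4 of that paper shows that the constant $2$ in Theorem 7.2 cannot be increased.

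## 8 Conclusions and Directions for Further Research

Under a known distribution, a weak hypothesis for a class of VC dimension $d$ can be named with $d+o(d)$ bits, and no smaller leading constant is possible. We have not determined the corresponding constant for examples. Theorem 6.1 and [HW92] place it between $\frac{10}9$ and $2$. We did not optimize the construction in Section 6.

The lower order terms also remain open. The loss in Theorem 5.2 is about $\sqrt{\log K\log\log K}$. Does every Hadamard matrix of order $K$ have VC dimension $\lg K-O(\log\log K)$?

Theorem 5.1 gives an inverse polynomial edge. Can $(1+\epsilon)d$ bits buy an edge that depends only on $\epsilon$? Our proof does not reach this case, because the first condition in Definition 4.4 need not hold when the correlations are constant.

Finally, the compactness argument in Lemma 7.1 gives no explicit dependence of $\delta$ on $\eta$. A polynomial dependence would extend Theorem 7.2 to hypothesis classes of size $2^{m+1}(1-1/\mathrm{poly}(m))$.
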